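# A Sharp Communication Threshold for Parallel Signal Recovery from Several Gaussian Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^N$ with i.i.d. bounded entries of known law is observed through $K\ge2$ independent Gaussian filters. Each filter has a number of rows proportional to $N$ and Gaussian noise of positive variance. Each is held by its own processor, which may apply arbitrary operators, and only the bits exchanged are counted. Apart from two boundary cases, we determine when such a parallel method can improve on Bayesian approximate message passing with subquadratic communication. If the fixed point of message passing is stable and uniquely minimizes an explicit potential in each of its $K$ variables separately, any fixed improvement needs $\Omega(N^2)$ bits, however many rounds are used. If it fails to minimize the potential in one variable, then $O(N\log N)$ bits and exponential local computation give a strict improvement. For binary signals in the sparse limit, we obtain the threshold in closed form.

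## 1. Introduction

In this article, $\mathbb R^N$ carries its usual inner product and norm, $K\ge 2$ is fixed, and $[K]=\{1,\dots,K\}$. The signal recovery problem with $K$ filters asks for $x\in\mathbb R^N$ given

$$b_i=A_ix+\sigma_iw_i,\qquad i\in[K].\tag{1}$$

The following model is used throughout. The entries of $x$ are i.i.d. with a known nondegenerate law $\pi$ on $[-B,B]$. The matrix $A_i$ has $M_i=\delta_iN+O(1)$ rows and i.i.d. $\mathcal N(0,1/N)$ entries, and $w_i$ is standard Gaussian. All these objects are independent, $\delta_i,\sigma_i>0$ are fixed, and $N\to\infty$. The *error* of an estimate $\hat x$ is $\|\hat x-x\|^2/N$.

Mouktonglang et al. [1] treat (1) as a common variational inclusion and fixed point problem. For each filter they compute a step of Tseng's method [2] followed by a relaxed demicontractive mapping, and they keep the candidate that moves farthest. Related schemes appear in [3, 4]. In one of their experiments with Gaussian filters, the iteration count falls from over 3000 with one filter to 145 with three.

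These methods share one feature: each operator is built from a single pair $(A_i,b_i)$, and the operators interact only by passing vectors. Much work has gone into enlarging the class of admissible operators. We ask what the best possible operators could achieve. In particular, can processors that keep their filters separate recover everything that the pooled data determine?

Two benchmarks are known. The Bayes error of the pooled data was found by Reeves and Pfister [5] and Barbier et al. [6]. Approximate message passing (AMP) [7, 8] has an explicit error, which is sometimes much larger, and it can be run in parallel [9]. Celentano, Montanari, and Wu [10] and Montanari and Wu [11] proved that Bayesian AMP is optimal among Lipschitz first-order methods with a fixed number of iterations. Its optimality among low-degree polynomials is studied for related models in [12, 13], and lower bounds on matrix-vector queries for eigenvector problems are proved in [14]. None of these models gives a processor unrestricted use of its own matrix. Communication lower bounds do allow this, but those known to us for estimation and regression, such as [15, 16], give orders of magnitude and do not locate a sharp threshold for (1).

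To state our results, let $X\sim\pi$ and $Z\sim\mathcal N(0,1)$ be independent. Denote by $\mathsf I(s)$ and $\mathsf m(s)$ the mutual information and the minimum mean squared error of the channel $X\mapsto\sqrt sX+Z$. Bayesian AMP follows the recursion

$$s_{i,0}=0,\qquad \bar s_k=\sum_i s_{i,k},\qquad e_k=\mathsf m(\bar s_k),\qquad s_{i,k+1}=\frac{\delta_i}{\sigma_i^2+e_k}.\tag{2}$$

These sequences are monotone, with limits $s_i^*$, $\bar s^*$, and $e^*$. The point $(s_1^*,\dots,s_K^*)$ is the least stationary point of

$$\Phi(s_1,\dots,s_K)=\mathsf I\Big(\sum_is_i\Big)+\sum_i\psi_i(s_i),\qquad \psi_i(s)=\frac12\Big(\sigma_i^2s-\delta_i-\delta_i\log\frac{\sigma_i^2s}{\delta_i}\Big).\tag{3}$$

The pooled Bayes error is governed by the global minimum of $\Phi$. We show that the barrier for parallel methods is *coordinatewise* minimality.

* If $(s_i^*)$ is stable for (2) and uniquely minimizes $\Phi$ along every coordinate line through it, then any fixed improvement on $e^*$ costs $\Omega(N^2)$ bits (Theorem 16). Up to a logarithm, this is the cost of transmitting the filters themselves.
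* If it fails to minimize $\Phi$ along some coordinate line, then $O(N\log N)$ bits give an error strictly below $e^*$, using exponential local time (Theorem 17).

Only ties between minimizers and marginal stability are left undecided. Section 4 gives an example in which the threshold lies strictly between the two benchmarks.

Our proof borrows three ideas: conditioning on AMP iterates [8, 17], the decomposition of rectangles in communication complexity [18], and local convexity of the Thouless–Anderson–Palmer free energy [19]. The new step attaches to each processor, after each bit, a subspace that controls what it has disclosed. The projection of the unexplained signal on these subspaces cannot jump, by coordinatewise minimality. It cannot grow gradually either, by stability.

## 2. Preliminaries

We write $P_V$ for the orthogonal projection onto $V$ and $P_V^\perp=I-P_V$. For random vectors, $a\approx a'$ means that $\|a-a'\|^2/N\to0$ in probability. The letter $C$ denotes constants that depend only on the model, and $N$ is always taken sufficiently large. Standard concentration inequalities [20] are used freely.

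By [21], $\mathsf I'=\mathsf m/2$ and $\mathsf m'(s)=-\mathbb E[\operatorname{Var}(X\mid\sqrt sX+Z)^2]<0$. The first identity also holds for vectors with side information. Let $\mu_{s,y}$ be the product probability measure proportional to

$$\exp\big(\langle y,x\rangle-s\|x\|^2/2\big)\,\pi^N(dx).$$

The mean and variance of its $j$th coordinate are Lipschitz in $y_j$. Its log-density with respect to $\pi^N$ is $2B\sqrt N$-Lipschitz in $y$.

**Definition 1.** A *parallel method with $T$ bits* has $K$ processors and a public board. Processor $i$ knows $(A_i,b_i)$, and all processors share an independent random seed. In each of $T$ steps, the board and the seed determine a speaker. The speaker appends one bit, which may be any Borel function of its data, the board, and the seed. Finally each processor $i$ outputs an estimate $\hat x_i$ from the same information.

This includes the algorithms of [1], with any operators, inertia, and selection rule, when the exchanged numbers have finite precision.

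**Definition 2.** Let $\Gamma$ be the law of a matrix $G$ with $N$ columns and i.i.d. $\mathcal N(0,1/N)$ entries. A *procedure* successively queries products $Gv$ or $G^\top u$, each query being a Borel function of the earlier answers. Its *window* $\omega$ is the list of queries and answers. The window determines the spans $V$ and $U$ of the two kinds of query vectors, and the known part $\bar G=G-P_U^\perp GP_V^\perp$. We write $\Gamma_\omega$ for the law of $\bar G+P_U^\perp G'P_V^\perp$, where $G'\sim\Gamma$.

**Lemma 3** (See [8, 14, 17]). *Let independent Gaussian matrices be queried jointly, each query depending on the earlier answers and on independent data. Given those data and the windows $\omega_i$, the matrices are independent with laws $\Gamma_{\omega_i}$.*

Suppose now that the $A_i$ in (1) are queried with knowledge of all the $b_i$. Apply Lemma 3 under a reference law in which the $b_i$ are independent of the matrices, and then use Bayes' formula. Given the $b_i$ and the windows, the law of $(x,A_1,\dots,A_K)$ is proportional to

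$$\pi^N(dx)\prod_i e^{-\|b_i-A_ix\|^2/(2\sigma_i^2)}\,\Gamma_{\omega_i}(dA_i).$$

Put

$$H_i=P_{U_i}^\perp A_iP_{V_i}^\perp,\qquad r_i(x)=P_{U_i}^\perp(b_i-A_iP_{V_i}x),\qquad \tau_i(x)=\sigma_i^2+\frac{\|P_{V_i}^\perp x\|^2}{N}.$$

Given $x$ as well, the $H_i$ are independent Gaussian blocks conditioned on

$$H_ix+\sigma_iP_{U_i}^\perp w_i=r_i(x).\tag{4}$$

Integrating them out shows that the posterior of $x$ is proportional to $L(x)\pi^N(dx)$, where

$$L(x)=\prod_i\tau_i(x)^{-(M_i-\dim U_i)/2}\exp\Big(-\frac{\|P_{U_i}(b_i-A_ix)\|^2}{2\sigma_i^2}-\frac{\|r_i(x)\|^2}{2\tau_i(x)}\Big).\tag{5}$$

**Lemma 4** (Gordon's inequality; see [22]). *Let $G\sim\Gamma$, and let $g,g'$ be independent standard Gaussian vectors. If $v,z$ range over compact sets and $\phi$ is continuous, then for every $a\in\mathbb R$,*

$$\mathbb P\Big(\min_v\max_z\,[\langle z,Gv\rangle+\phi(v)]<a\Big)\le2\,\mathbb P\Big(\min_v\max_z\Big[\frac{\|z\|\langle g,v\rangle+\|v\|\langle g',z\rangle}{\sqrt N}+\phi(v)\Big]\le a\Big).$$

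**Lemma 5** (See [6]). *Let $x\sim\pi^N$, and let $A\sim\Gamma$ be independent of $x$ with $M$ rows, where $M/N\to\alpha>0$. Let $b_l=\varphi((Ax)_l,\chi_l)+w_l$. Here the $w_l$ are independent standard Gaussian, the hidden labels $\chi_l$ are i.i.d. on a finite set and independent of the rest, and $\varphi$ is affine in its first argument. Then*

$$\frac1N I(x;b\mid A)\to\inf_{0\le e\le\mathbb EX^2}\ \sup_{r\ge0}\Big\{\mathsf I(r)-\frac{re}2+\alpha J(e)\Big\},$$

*where $J(e)=I\big(Z;\varphi(\sqrt{\mathbb EX^2-e}\,Z'+\sqrt eZ,\chi)+w\mid Z'\big)$ and $Z,Z',w$ are independent standard Gaussian.*

## 3. Convergence and Complexity Analysis

Set $\tau_i^*=\sigma_i^2+e^*$ and $u_i^*=\bar s^*-s_i^*$, and define

$$\mathcal I_i(u)=\min_{s>0}\{\mathsf I(u+s)+\psi_i(s)\}.\tag{6}$$

The function $\mathcal I_i$ is concave. All minimizers lie in $[\delta_i/(\sigma_i^2+B^2),\delta_i/\sigma_i^2]$. By the envelope theorem, the one-sided derivatives of $\mathcal I_i$ equal $\mathsf m(u+s)/2$, with $s$ the smallest minimizer for the left derivative and the largest for the right derivative.

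The lower bound uses the following two assumptions.

**Assumption 6.** The fixed point is stable: $\kappa:=|\mathsf m'(\bar s^*)|\sum_i\delta_i/(\tau_i^*)^2<1$.

**Assumption 7.** For every $i$, the only minimizer in (6) at $u=u_i^*$ is $s_i^*$.

The number $\kappa$ is the slope of the map $\bar s_k\mapsto\bar s_{k+1}$ at its least fixed point, so $\kappa\le1$ always holds.

---

**Algorithm 1: Parallel message passing** (an orthogonalized form of Bayesian AMP; compare [11]).

**Initialization:** Set $y_{i,0}=0$ for all $i$, and $k=0$.

**Step 1.** Let $y_k=\sum_iy_{i,k}$, let $x_k$ be the mean of $\mu_{\bar s_k,y_k}$, and let $V_k=\operatorname{span}(x_0,\dots,x_k)$.

**Step 2.** With $U_{i,k}=\operatorname{span}(p_{i,0},\dots,p_{i,k-1})$, processor $i$ computes
$$p_{i,k}=P_{U_{i,k}}^\perp(b_i-A_ix_k)/(\sigma_i^2+e_k).$$

**Step 3.** With $\Delta_{i,k}=s_{i,k+1}-s_{i,k}$, processor $i$ forms
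$$y_{i,k}+\Delta_{i,k}x_k+P_{V_k}^\perp A_i^\top p_{i,k},$$
rounds the entries to $N^{-1}\mathbb Z\cap[-N,N]$, and posts the result as $y_{i,k+1}$. Increase $k$ and return to Step 1.

---

Each round costs $O(N\log N)$ bits. Let $f_i^u(x;y)$ be the density, with respect to $\pi^N$, of the probability measure proportional to $e^{-\|b_i-A_ix\|^2/(2\sigma_i^2)}\mu_{u,y}(dx)$.

---

**Algorithm 2: Message passing with a final decoding step at processor $i$.**

**Initialization:** Choose $t\in\mathbb N$ and $u',\beta,\beta'>0$. Processor $i$ sets aside $\lfloor\beta N\rfloor$ measurements $(A',b')$. Steps 1 and 2 use only the remaining data.

**Step 1.** Run $t$ rounds of Algorithm 1. Put $y=\sum_{j\ne i}y_{j,t}$ and $u=\sum_{j\ne i}s_{j,t}$. The parameters must satisfy $u'<u$.

**Step 2.** For each of $\lceil e^{\beta'N}\rceil$ independent standard Gaussian vectors $g'$, processor $i$ computes the mean of the density
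$$f_i^{u'}\big(\,\cdot\,;(u'/u)y+\sqrt{u'(1-u'/u)}\,g'\big).$$

**Step 3.** Among these means, it outputs a vector $a$ that minimizes $\|b'-A'a\|$.

---

**Lemma 8.** *Let $u>0$ and $Y=ux+\sqrt u\,g$, where $g$ is standard Gaussian and independent of $(x,A_i,b_i)$. Then $N^{-1}\log f_i^u(x;Y)\to\mathcal I_i(u)$ in probability and in mean.*

*Proof.* The expectation is $N^{-1}I(x;b_i,Y\mid A_i)$. Apply Lemma 5 with $\alpha=\delta_i+\delta'$, with labels $0,1$ of probabilities proportional to $\delta_i,\delta'$, and with

$$\varphi(z,0)=z/\sigma_i,\qquad\varphi(z,1)=z\sqrt{u/\delta'}+R.$$

Revealing the labels changes both $J$ and the information per row by at most the entropy of a label given its own output. This entropy tends to zero as $R\to\infty$, uniformly in $N$ and $e$. Fixing the number of rows of each type changes the information by $O(\sqrt N)$. Hence Lemma 5 holds for two filters, with

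$$\alpha J(e)=\tfrac{\delta_i}2\log(1+e/\sigma_i^2)+\tfrac{\delta'}2\log(1+ue/\delta').$$

Let $A''$ be the second filter. Outside an exponentially unlikely event, the eigenvalues of $(u/\delta')A''^\top A''$ lie between $u(1\pm2/\sqrt{\delta'})^2$. The information supplied by this filter is therefore between that of the two coordinatewise Gaussian channels with these signal-to-noise ratios. Information is $B^2N/2$-Lipschitz in that ratio. Letting $\delta'\to\infty$, we find that the expectation converges to

$$\inf_e\Big\{\sup_r\big[\mathsf I(r)-\tfrac{re}2\big]+\tfrac{ue}2+\tfrac{\delta_i}2\log(1+e/\sigma_i^2)\Big\}.$$

The last term equals $\min_s[se/2+\psi_i(s)]$. Exchanging the two infima and using concave duality for $\mathsf I$ gives $\mathcal I_i(u)$.

For concentration, $\log f_i^u(x;Y)$ is a sum of terms obeying the law of large numbers, minus

$$\log\int\exp\Big(\frac{\langle b_i,A_ix'\rangle-\|A_ix'\|^2/2}{\sigma_i^2}+\langle Y,x'\rangle-\frac{u\|x'\|^2}2\Big)\pi^N(dx').$$

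On the convex set $\{\|A_i\|\le C,\ \|w_i\|,\|g\|\le C\sqrt N\}$, this function is $O(\sqrt N)$-Lipschitz in $(\sqrt NA_i,w_i,g,x)$ and convex in $x$. Project the Gaussian variables onto that set, which changes them with vanishing probability. The Gaussian and convex Poincaré inequalities then give variance $O(N)$. Finally, $N^{-1}\log f_i^u(x;Y)$ is bounded in $L^2$, so its limit in probability is the limit of its expectation. □

**Lemma 9.** *Run Algorithm 1 for a fixed number of rounds. On an enlarged probability space there are independent standard Gaussian vectors $g_{i,l}$, independent of $x$, such that*

$$y_{i,k}\approx Y_{i,k}:=\sum_{l<k}\big(\Delta_{i,l}x+\sqrt{\Delta_{i,l}}\,g_{i,l}\big),\tag{7}$$

$$P_{V_k}x\approx x_k,\qquad\|x-x_k\|^2/N\to e_k,\qquad\|p_{i,k}\|^2/N\to\Delta_{i,k},\tag{8}$$

*with limits in probability. For each $i$, the family $(g_{j,l})_{j\ne i}$ is independent of $(x,A_i,b_i)$.*

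*Proof.* Since $\mathsf m$ is strictly decreasing, all $\Delta_{i,k}$ are positive. Suppose that (7) holds up to $k$. For $l\le k$, the sum $\sum_iY_{i,l}$ is sufficient for $x$ among the Gaussian observations up to time $l$. Hence $x_l\approx X_l$, where $X_l$ is the posterior mean given those observations.

Coordinatewise, $(X_l)$ is a martingale. It starts at the deterministic vector $x_0$, its increments have variances $e_{l-1}-e_l>0$, and it is orthogonal to $x-X_k$. The law of large numbers gives the first two claims in (8).

The third claim is immediate for $k=0$. For $k\ge1$, let $r,\tau$ and $r',\tau'$ be the values of $r_i(x),\tau_i(x)$ just before and just after the query $A_ix_k$. Then $r\approx0$, because $b_i-A_ix_{k-1}\in U_{i,k}$. Also $r'/\tau'\approx p_{i,k}$. By (4), given $x$ and the past,

$$r'\sim\mathcal N\big((\tau'/\tau)r,\ \tau'(1-\tau'/\tau)P_{U_{i,k}}^\perp\big).$$

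Thus $\|p_{i,k}\|^2/N$ has the same limit as $\delta_i(1/\tau'-1/\tau)$, namely $\Delta_{i,k}$.

For any $k\geq 0$, write $p=p_{i,k}$ and $x_\perp=P_{V_k}^\perp x$. By (4) again,

$$P_{V_k}^\perp A_i^\top p\sim\mathcal N\Big(\frac{\langle p,r'\rangle}{N\tau'}x_\perp,\ \frac{\|p\|^2}N\Sigma\Big),\qquad\Sigma=P_{V_k}^\perp-\frac{x_\perp x_\perp^\top}{N\tau'}.$$

Write the fluctuation as $N^{-1/2}\|p\|\Sigma^{1/2}g_{i,k}$, completing $g_{i,k}$ on $V_k$ with independent noise. The matrix $I-\Sigma^{1/2}$ has bounded rank and norm at most one, so $\Sigma^{1/2}g_{i,k}\approx g_{i,k}$. This proves (7) for $k+1$. The conditional law just used is unchanged if the data of the other processors are revealed, which proves the independence statements. □

We next describe what remains unknown after $t$ rounds. Let $F$ consist of all the $b_i$, the exact products $A_ix_k$ for $k\le t$, and the exact products $A_i^\top p_{i,k}$ for $k<t$. Put

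$$\mu=\mu_{\bar s_t,y_t},\qquad h=x-x_t,$$

and let $d_j$ be the variance of the $j$th coordinate under $\mu$. Complete the unseen block $H_i$ to an $M_i\times N$ matrix $G_i$ by filling the seen directions with independent Gaussian entries. Then $(A_i,b_i)$ is a function of $(F,G_i)$. For each $F$, define

$$\Lambda_i(h,G_i)=\Big(\frac{\tau_i^*}{\sigma_i^2}\Big)^{M_i/2}e^{-\|G_ih\|^2/(2\sigma_i^2)},\qquad\mathbb M=\mu(dx)\prod_i\Lambda_i(h,G_i)\,\Gamma(dG_i).\tag{9}$$

**Lemma 10.** *Let Assumption 7 hold. For every $\theta>0$ there is $c_\theta>0$ with the following property. For every $\varepsilon>0$, there are $t$ and sets $\mathcal T_i$ of triples $(F,x,G_i)$ such that:*

(i) *With probability tending to one, $(F,x,G_i)\in\mathcal T_i$ for all $i$, the conditional density of $(x,G_1,\dots,G_K)$ given $F$ with respect to $\mathbb M$ is at most $e^{\varepsilon N}$, and*

$$\big|\|h\|^2/N-e^*\big|\le\varepsilon,\tag{10}$$

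$$\Big|\frac1N\sum_jd_j-e^*\Big|\le\varepsilon,\qquad\Big|\frac1N\sum_jd_j^2-|\mathsf m'(\bar s^*)|\Big|\le\varepsilon.\tag{11}$$

(ii) *For all $i$, $F$, $G_i$, and $a\in\mathbb R^N$,*

$$\int\mathbf 1_{\mathcal T_i}\,\mathbf 1\{\|x-a\|^2\le N(e^*-\theta/2)\}\,\Lambda_i(h,G_i)\,\mu(dx)\le4e^{-c_\theta N}.\tag{12}$$

*Proof.* Write $W\rightsquigarrow z$ if, for each $t$, the variable $W$ converges in probability to a constant, and these constants tend to $z$ as $t\to\infty$. Lemma 9 gives (10) and (11) for large $t$. It also gives

$$N^{-1}\log\frac{d\mu}{d\pi^N}(x)\rightsquigarrow\mathsf I(\bar s^*).\tag{13}$$

*The law of $x$ given $F$.* Let $\Xi(x)=\log L(x)-\langle y_t,x\rangle+\bar s_t\|x\|^2/2$, with $L$ from (5). The posterior density with respect to $\mu$ is $e^{\Xi(x)}/\int e^\Xi d\mu$.

Given everything else, draw $x'$ from $\mu'=\mu_{\bar s_t,\sum_iY_{i,t}}$. Then $x'$ and $x$ have the same joint law with the $Y_{i,k}$. By the law of large numbers, $\|x'\|^2-\|x\|^2=o_P(N)$, and the inner products of $x'-x$ with all $x_k$ and $y_{i,k}$ are $o_P(N)$. As in Lemma 9, $P_{V_t}(x'-x)\approx0$.

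The $p_{i,k}$ are orthogonal with squared norms of order $N$, so Step 3 of Algorithm 1 also gives $P_{U_{i,t}}A_i(x'-x)\approx0$. Hence $\Xi(x')=\Xi(x)+o_P(N)$ by (5). Since $\mu\ge e^{-o_P(N)}\mu'$, the posterior density at $x$ is at most $e^{o_P(N)}$.

*The law of the $G_i$ given $(x,F)$.* These matrices are independent, with densities

$$\Big(\frac{\tau_i(x)}{\sigma_i^2}\Big)^{(M_i-\dim U_{i,t})/2}\exp\Big(\frac{\|r_i(x)\|^2}{2\tau_i(x)}-\frac{\|r_i(x)-H_ix\|^2}{2\sigma_i^2}\Big)\tag{14}$$

with respect to $\Gamma$. By (8), $\tau_i(x)\rightsquigarrow\tau_i^*$ and $\|r_i(x)\|^2/N\rightsquigarrow0$. By (4), $\|H_ix\|^2/N\rightsquigarrow\delta_i\sigma_i^2e^*/\tau_i^*$. Moreover $G_ih\approx H_ix$, because $P_{V_t}h\approx0$ and $U_{i,t}$ has bounded dimension. Therefore the logarithms of both (14) and $\Lambda_i$, divided by $N$, have the iterated limit

$$\frac{\delta_i}2\Big(\log\frac{\tau_i^*}{\sigma_i^2}-\frac{e^*}{\tau_i^*}\Big)=\psi_i(s_i^*).\tag{15}$$

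This proves the density bound for large $t$.

*The sets $\mathcal T_i$.* By Assumption 7, $\mathcal I_i(u_i^*)=\mathsf I(\bar s^*)+\psi_i(s_i^*)$ and $\mathcal I_i'(u_i^*)=e^*/2$. Choose $\nu>0$, depending only on $\theta$ and the model, such that for all $i$,

$$\mathcal I_i(u_i^*+\nu)-\mathcal I_i(u_i^*)>\nu(e^*-\theta/4)/2.$$

Let $Y'=\nu x+\sqrt\nu g'$ with an independent standard Gaussian $g'$. Let $\mathcal T_i$ be the set of triples for which

$$\frac{d\mu}{d\pi^N}(x)\,\Lambda_i(h,G_i)\le e^{-N\nu(e^*-\theta/4)/2}\,f_i^{\bar s_t-s_{i,t}+\nu}\big(x;\,y_t-y_{i,t}+Y'\big)\tag{16}$$

holds with probability at least $3/4$ over $g'$. The function $\log f_i^u$ is $2B\sqrt N$-Lipschitz in its second argument. Thus Lemmas 8 and 9, together with (13) and (15), give $\mathbb P(\mathcal T_i)\to1$ for large $t$.

Fix $a$ and a point $x$ counted in (12). With probability at least $1/4$, both (16) and $\langle g',x-a\rangle\le0$ hold. On the latter event, the density of $\mathcal N(\nu x,\nu I)$ at $Y'$ is at most $e^{N\nu(e^*-\theta/2)/2}$ times that of $\math N(\nu a,\nu I)$. Integrate first over $x$, using $\int f_i^u\,d\pi^N=1$, and then over $Y'$. This gives (12) with $c_\theta=\nu\theta/8$. □

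**Definition 11.** A Borel set $S$ of matrices is *$(n,\gamma)$-fresh* if it is equipped with a procedure of at most $\gamma N$ queries having the following property. If $\omega$ is its window, and $\omega'$ is the window of any continuation by at most $n$ further queries, then

$$\Gamma_{\omega'}(S)\le e^{\gamma N}\Gamma_\omega(S)\qquad\Gamma\text{-almost surely}.\tag{17}$$

**Lemma 12.** *Fix $n\ge1$ and $\gamma>0$. Every Borel set of matrices is a disjoint union of countably many $(n,\gamma)$-fresh sets and a remainder of $\Gamma$-measure less than $\exp(-\gamma^2N^2/(2n))$.*

*Proof.* Suppose that $\Gamma(R)\ge\exp(-\gamma^2N^2/(2n))$. Let $a_k$ be the supremum of $\operatorname{ess\,sup}\Gamma_\omega(R)$ over all procedures with at most $kn$ queries. Since $a_0=\Gamma(R)$ and $a_k\le1$, some $k\le\gamma N/n$ satisfies $a_{k+1}\le e^{\gamma N/2}a_k$.

Choose a procedure with at most $kn$ queries for which $E=\{\Gamma_\omega(R)>a_k/2\}$ has positive measure. Put $S=R\cap E$, so that $\Gamma(S)>0$. The event $E$ is determined by $\omega$. Hence every continuation by at most $n$ queries satisfies

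$$\Gamma_{\omega'}(S)=\mathbf 1_E\Gamma_{\omega'}(R)\le\mathbf 1_Ea_{k+1}\le2e^{\gamma N/2}\Gamma_\omega(S).$$

Thus $R$ contains a fresh set of positive measure. Now take a maximal disjoint family of fresh subsets of positive measure in the given set. The family is countable, and its remainder must be as small as claimed. □

Each window of $G_i$ determines the function $\Lambda_i^\omega(h)=\int\Lambda_i(h,G)\,\Gamma_\omega(dG)$ and the quadratic form

$$\ell_i(v)=\frac{\delta_i}{\tau_i^*}\|P_{V_i}v\|^2-\frac{\|P_{U_i}G_iv\|^2}{\sigma_i^2}-\frac{\|P_{U_i}^\perp G_iP_{V_i}v\|^2}{\tau_i^*}.\tag{18}$$

From now on, $U_i$ and $V_i$ refer to windows of $G_i$. Put $C_0=2+\max_i\sqrt{\delta_i}$.

**Lemma 13.** *Let $S$ be $(n,\gamma)$-fresh with $n\ge1$. For fixed $h$ and every Borel $\varphi\ge0$,*

$$\int_S\varphi(\omega)\Lambda_i(h,G)\,d\Gamma\le e^{\gamma N}\int_S\varphi(\omega)\Lambda_i^\omega(h)\,d\Gamma.\tag{19}$$

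*If (10) holds with $\varepsilon\le1$, and $q=\|P_{V_i}h\|^2/N$, then*

$$\log\Lambda_i^\omega(h)\le CN(q+\varepsilon+\gamma).\tag{20}$$

*If also $\|\bar G_i\|\le2C_0$, then*

$$\log\Lambda_i^\omega(h)\le\tfrac12\ell_i(h)+CN(q^2+\varepsilon+\gamma).\tag{21}$$

*Proof.* Continue the procedure by the query $Gh$, which determines $\Lambda_i$. Condition on $\omega'$, apply (17), and then condition on $\omega$. This gives (19).

With $\tau'=\sigma_i^2+\|P_{V_i}^\perp h\|^2/N$, Gaussian integration gives

$$2\log\Lambda_i^\omega(h)=M_i\log\frac{\tau_i^*}{\tau'}+\dim U_i\,\log\frac{\tau'}{\sigma_i^2}-\frac{\|P_{U_i}G_ih\|^2}{\sigma_i^2}-\frac{\|P_{U_i}^\perp G_iP_{V_i}h\|^2}{\tau'}.$$

Here $\sigma_i^2\le\tau'\le C$, $|\tau'-(\tau_i^*-q)|\le\varepsilon$, and $\dim U_i\le\gamma N$. Expanding the first logarithm proves (20) and (21). □

Call a diagonal matrix $D$ *$\varepsilon_0$-admissible* if its diagonal entries lie in $(0,B^2+1]$ and

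$$\big|N^{-1}\operatorname{tr}D-e^*\big|\le\varepsilon_0,\qquad\big|N^{-1}\operatorname{tr}D^2-|\mathsf m'(\bar s^*)|\big|\le\varepsilon_0.$$

**Lemma 14.** *Under Assumption 6 there are $c_0,\varepsilon_0>0$ with the following property. For every $\varepsilon_0$-admissible $D$ and independent $G_i\sim\Gamma$, with probability at least $1-e^{-c_0N}$ we have $\|G_i\|\le C_0$ for all $i$ and*

$$\mathcal H(v):=\langle v,D^{-1}v\rangle+\sum_i\frac{\|G_iv\|^2}{\sigma_i^2}-\bar s^*\|v\|^2\ge4c_0\|v\|^2\quad\text{for all }v.\tag{22}$$

*Proof.* The norm bound is standard. Put $a_i=\sqrt{\delta_i}/\tau_i^*$ and $\alpha^2=\sum_ia_i^2$. We have

$$\|G_iv\|^2/\sigma_i^2\ge2\max_{\|z_i\|=a_i}\langle z_i,G_iv\rangle-\sigma_i^2a_i^2.$$

By Lemma 4, applied to the stacked matrix, it suffices to bound from below

$$\min_{\|v\|=1}\Big[\langle v,D^{-1}v\rangle+\frac{2\alpha\langle g,v\rangle}{\sqrt N}\Big]+\sum_i\Big(\frac{2a_i\|g_i'\|}{\sqrt N}-\sigma_i^2a_i^2\Big)-\bar s^*,$$

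where $g_i'\in\mathbb R^{M_i}$ is standard Gaussian. The terms after the minimum concentrate at $\alpha^2e^*$.

Let $0<\xi<1/(2B^2+2)$. Add $\xi(1-\|v\|^2)$ inside the minimum and drop the constraint. This shows that the minimum is at least

$$\xi-\frac{\alpha^2}N\sum_j\frac{D_{jj}g_j^2}{1-\xi D_{jj}}.$$

The resulting lower bound concentrates exponentially, uniformly in $D$, around $\xi(1-\kappa)+O(\xi^2+\varepsilon_0)$. Choose $\xi$ small, then $\varepsilon_0$, and then $c_0$. □

Call a tuple of windows *$D$-stable* if $\|\bar G_i\|\le2C_0$ for all $i$ and

$$\mathcal Q(v):=\langle v,D^{-1}v\rangle-\sum_i\ell_i(v)\ge c_0\|v\|^2\quad\text{for all }v.\tag{23}$$

The next lemma shows that the processors cannot arrange an unstable tuple, although each has chosen its messages after seeing its whole matrix.

**Lemma 15.** *Under Assumption 6 there are $n$ and $c_1,\gamma_0,\varepsilon_0>0$ with the following property. Let $D$ be $\varepsilon_0$-admissible and let $\gamma\le\gamma_0$. Consider any countable disjoint family of products $S_1\times\dots\times S_K$ of $(n,\gamma)$-fresh sets. The set of points in their union whose windows are not $D$-stable has product Gaussian measure at most $e^{-c_1N}$.*

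*Proof.* Fix one product $S$. Let $\mathcal U$ be the event that its windows satisfy the norm bounds but violate (23). On $\mathcal U$, select a unit vector $v$ with $\mathcal Q(v)<c_0$. Taking the first such vector in a countable dense set makes the selection measurable.

Perform the following two steps $m$ times, and finish with one more step (a).

(a) Query every $G_iv$, and put $r_i=P_{U_i}^\perp G_iv$.

(b) Query every $G_i^\top r_i$, and replace $v$ by $v+v'$, where $v'=-D\sum_iP_{V_i}^\perp G_i^\top r_i/\tau_i^*$.

This uses $n=2m+1$ queries per matrix. The forms $\ell_i$ and $\mathcal Q$ are always evaluated with the current windows.

We first analyze these steps under $\prod_i\Gamma_{\omega_i}$. Outside an exponentially unlikely event, $\|G_i\|\le3C_0$, and all the vectors are then bounded in terms of $m$. Write $\doteq$ for equality up to an error that is below any prescribed tolerance once $\gamma$ and $\varepsilon_0$ are small, except with probability $e^{-cN}$. Here $c>0$ depends only on the model, $m$, and the tolerance. Each such relation below is concentration of a linear or quadratic form of a Gaussian vector with covariance $O(1/N)$, combined with the bound $\gamma N+n$ on the number of queries.

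In step (a), with the old $V_i$, the vector $r_i-P_{U_i}^\perp G_iP_{V_i}v$ is centered Gaussian with covariance $\|P_{V_i}^\perp v\|^2P_{U_i}^\perp/N$. Therefore

$$\|r_i\|^2\doteq\|P_{U_i}^\perp G_iP_{V_i}v\|^2+\delta_i\|P_{V_i}^\perp v\|^2.\tag{24}$$

By (18), step (a) preserves $\ell_i(v)$ up to $\doteq$.

In step (b), $P_{V_i}^\perp G_i^\top r_i=\|r_i\|g_i$ with independent $g_i\sim\mathcal N(0,P_{V_i}^\perp/N)$. Put $\mathcal R=\sum_i\|r_i\|^2/(\tau_i^*)^2$. The projection of $v'$ on the old space $V_i+G_i^\top U_i$ is $\doteq0$, and

$$\langle g_i,v'\rangle\doteq-\frac{e^*\|r_i\|}{\tau_i^*},\qquad\langle v,D^{-1}v'\rangle\doteq0,\qquad\langle v',D^{-1}v'\rangle\doteq e^*\mathcal R,\qquad\|v'\|^2\doteq|\mathsf m'(\bar s^*)|\mathcal R.$$

For $r_i\ne0$, the component of $G_i(v+v')$ along $r_i$ is consequently $\doteq\|r_i\|(1-e^*/\tau_i^*)$. Thus step (b) increases $\ell_i(v)$, up to $\doteq$, by

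$$\frac{\|r_i\|^2}{\tau_i^*}-\frac{\|r_i\|^2(1-e^*/\tau_i^*)^2}{\sigma_i^2}=\frac{e^*\|r_i\|^2}{(\tau_i^*)^2}.$$

These increases sum to $e^*\mathcal R$. So step (b) also preserves $\mathcal Q(v)$, and it does not decrease $\|v\|$, both up to $\doteq$.

After step (b), we have $P_{U_i}^\perp G_iP_{V_i}v\doteq0$ and $\|P_{V_i}^\perp v\|^2\doteq\|v'\|^2$. By (24), the next value of $\mathcal R$ is $\doteq\kappa\mathcal R$. Its first value is at most $C$, so its final value is at most $C\kappa^m$ plus the tolerance.

After the last step (a), the vector $v$ lies in every $V_i$. Hence

$$\mathcal H(v)=\mathcal Q(v)+\sum_i\big(1/\sigma_i^2-1/\tau_i^*\big)\|r_i\|^2.$$

Choose $m$ large and then the tolerance small. Except with probability $e^{-cN}$, we obtain $\mathcal H(v)<2c_0$ and $\|v\|^2\ge1/2$.

Let $E$ be the event that the final $v$ satisfies $\mathcal H(v)\ge4c_0\|v\|^2$. It is determined by the final windows $\omega_i'$, and on $\mathcal U$ we have just bounded its conditional probability by $e^{-cN}$. With the other matrices fixed, the queries to $G_i$ continue the procedure of $S_i$. Fubini's theorem shows that (17) holds almost surely for every $i$. By Lemma 3, under the product Gaussian law,

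$$\mathbb P(S\cap\mathcal U\cap E)=\mathbb E\Big[\mathbf 1_{\mathcal U\cap E}\prod_i\Gamma_{\omega_i'}(S_i)\Big]\le e^{K\gamma N}\,\mathbb E\Big[\mathbf 1_{\mathcal U\cap E}\prod_i\Gamma_{\omega_i}(S_i)\Big]\le e^{(K\gamma-c)N}\,\mathbb P(S).$$

Sum over the disjoint products. Every other unstable point violates a conclusion of Lemma 14, since $\|\bar G_i\|\le2\|G_i\|$. The total measure is at most $e^{(K\gamma-c)N}+e^{-c_0N}$, which proves the lemma. □

**Theorem 16.** *Let Assumptions 6 and 7 hold. For every $\theta>0$ there is $c>0$ such that*

$$\mathbb P\Big(\min_{i\in[K]}\|\hat x_i-x\|^2\le N(e^*-\theta)\Big)\longrightarrow0,$$

*uniformly over all parallel methods with at most $cN^2$ bits.*

*Proof.* We may decrease $\theta$. Take $n,c_1,\gamma_0,\varepsilon_0$ from Lemma 15. For $J\subset[N]$ with $|J|\le\varepsilon_1N$, let $D_J$ be the diagonal matrix with entries $B^2$ on $J$ and $d_j+\varepsilon_1$ elsewhere. Choose $\varepsilon_1>0$ so small that there are at most $e^{c_1N/2}$ such sets, and that every $D_J$ is $\varepsilon_0$-admissible when (11) holds with $\varepsilon\le\varepsilon_0/2$.

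Under $\mu$, the coordinates $h_j$ are independent, centered, and confined to intervals of length $2B$. Let

$$\Psi_j(a)=\sup_\xi\big[\xi a-\log\mathbb E_\mu e^{\xi h_j}\big].$$

Hoeffding's lemma and a Taylor expansion give $a_1=a_1(\varepsilon_1,B)>0$ such that

$$\Psi_j(a)\ge\frac{a^2}{2B^2}\ \text{ for all }a,\qquad\Psi_j(a)\ge\frac{a^2}{2(d_j+\varepsilon_1)}\ \text{ for }|a|\le a_1.\tag{25}$$

Next choose $\theta,\eta,\varepsilon,\gamma$ in this order, each sufficiently small in terms of the preceding constants. Put $c=\gamma^2/(2n)$, and take $t$ and $\mathcal T_i$ from Lemma 10.

Fix the seed and a value of $F$ satisfying (11). The method is now a deterministic protocol in $G_1,\dots,G_K$. Restrict $\mathbb M$ to the set where (10) holds and all the triples lie in the $\mathcal T_i$. By Lemma 10(i), it suffices to bound the restricted mass of the event in the theorem by $e^{-2\varepsilon N}$.

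*Step 1: windows along the protocol.* The matrices that produce a given word on the board form a rectangle $R_1\times\dots\times R_K$. When a bit is appended, only the speaker's factor changes. Decompose each factor by Lemma 12, using the same decomposition whenever the same factor recurs. Give the whole space the trivial decomposition, with no queries.

There are at most $K2^{T+1}$ factors, and $\Lambda_i\le e^{CN}$. Hence all the remainders together have mass at most $e^{CN}K2^{T+1}e^{-cN^2}$, which is negligible. Outside them, after $k$ bits each $G_i$ lies in a fresh piece and has a window, with subspace $V_{i}^{k}$. Put

$$q_{i,k}=\|P_{V_i^k}h\|^2/N.$$

Then $q_{i,0}=0$, and at each step at most one of these $K$ numbers changes. Consider the events

$$\begin{aligned}\mathcal A_{i,k}&=\{q_{i,k}>\theta,\ \ q_{j,k}\le\eta\text{ for all }j\ne i\},\\ \mathcal B_k&=\{\eta<\textstyle\max_jq_{j,k}\le\theta\},\\ \mathcal O_i&=\{\|\hat x_i-x\|^2\le N(e^*-\theta),\ \ q_{j,T}\le\eta\text{ for all }j\}.\end{aligned}$$

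By considering the first time that some $q_{j,k}$ exceeds $\eta$, we see that these $O(N^2)$ events cover the event in the theorem.

*Step 2: no processor can jump.* For $\mathcal A_{i,k}$, discard the restrictions $\mathcal T_j$ with $j\ne i$. On each product of pieces, apply (19) and (20) to every $j\ne i$. This removes the factors $\Lambda_j$ at a cost of $e^{CN(\eta+\varepsilon+\gamma)}$.

For fixed matrices, $V_i^k$ does not depend on $x$. On $\mathcal A_{i,k}$, the squared distance from $h$ to $V_i^k$ is at most $N(e^*-\theta+\varepsilon)$. Take a $\sqrt{\theta N/4}$-net of the ball of radius $2B\sqrt N$ in $V_i^k$. It shows that $x$ lies in one of $(C/\sqrt\theta)^{\gamma N}$ balls of the kind in (12). Therefore

$$\mathbb M(\mathcal A_{i,k})\le4(C/\sqrt\theta)^{\gamma N}e^{CN(\eta+\varepsilon+\gamma)-c_\theta N}\le e^{-c_\theta N/2}.$$

The same bound holds for $\mathcal O_i$, using the single ball centered at $\hat x_i$.

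*Step 3: no gradual escape.* For $\mathcal B_k$, discard all the restrictions $\mathcal T_j$ and apply (19) to every processor. We obtain

$$\mathbb M(\mathcal B_k)\le e^{K\gamma N}\int\Big[\int\mathbf 1_{\mathcal B_k}\mathbf 1_{(10)}\prod_j\Lambda_j^{\omega_j}(h)\,\mu(dx)\Big]\prod_j\Gamma(dG_j).\tag{26}$$

The rectangles at time $k$ are disjoint. By Lemma 15, the tuples that are unstable for some $D_J$ have measure at most $e^{-c_1N/2}$. By (20), they contribute at most $e^{-c_1N/4}$ to (26).

Fix a tuple that is stable for every $D_J$. The form $\ell=\sum_j\ell_j$ has norm at most $C$. It depends only on the projection onto

$$W=\sum_j\big(V_j+G_j^\top U_j\big),\qquad\dim W\le K\gamma N.$$

Cover the range of $h$ by at most $(C/\varepsilon)^{K\gamma N}$ convex sets of the form $\mathcal C=\{h:\|P_Wh-a\|\le\varepsilon\sqrt N\}$. For one with positive $\mu$-measure, let $v\in\mathcal C$ be the mean of $h$ conditioned on $\mathcal C$. Jensen's inequality gives

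$$\mu(\mathcal C)\le\exp\Big(-\sum_j\Psi_j(v_j)\Big).$$

Put $J=\{j:|v_j|>a_1\}$. If $|J|>\varepsilon_1N$, then (20) and (25) bound the contribution of $\mathcal C$ to the inner integral by $\exp(-\varepsilon_1a_1^2N/(4B^2))$.

Otherwise (25) gives $\log\mu(\mathcal C)\le-\frac12\langle v,D_J^{-1}v\rangle$. Let $h\in\mathcal C$ be counted in (26), and put $q=\max_jq_{j,k}$. Then $\ell(h)\le\ell(v)+C\varepsilon N$ and $\|v\|^2\ge N(q-C\varepsilon)$. By (21) and (23),

$$\log\mu(\mathcal C)+\sum_j\log\Lambda_j^{\omega_j}(h)\le N\Big(-\frac{c_0q}2+Cq^2+C(\varepsilon+\gamma)\Big)\le-\frac{c_0\eta N}8,$$

because $\eta<q\le\theta$. Summing over the cover yields $\mathbb M(\mathcal B_k)\le e^{-c_0\eta N/16}$.

The exponents in Steps 2 and 3 do not depend on $\varepsilon$ or $\gamma$. Summing over all the events therefore gives the required bound $e^{-2\varepsilon N}$. □

**Theorem 17.** *Fix $i\in[K]$, and let $s_i'$ be the smallest minimizer in (6) at $u=u_i^*$. Then $s_i'\ge s_i^*$. For every $\varepsilon>0$, Algorithm 2 with suitable fixed parameters uses $O(N\log N)$ bits and satisfies*

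$$\limsup_{N\to\infty}N^{-1}\mathbb E\|\hat x_i-x\|^2\le\mathsf m(u_i^*+s_i')+\varepsilon.$$

*In particular, if $s_i^*$ is not a minimizer, an error strictly below $e^*$ is attained.*

*Proof.* Suppose that $s_i'<s_i^*$, and put $s=u_i^*+s_i'<\bar s^*$. Stationarity gives $s_i'=\delta_i/(\sigma_i^2+\mathsf m(s))$. Hence $\sum_j\delta_j/(\sigma_j^2+\mathsf m(s))\le s$. The recursion (2) then never exceeds $s$, a contradiction.

The left derivative of $\mathcal I_i$ at $u_i^*$ is $\mathsf m(u_i^*+s_i')/2$. Choose $0<u''<u'<u_i^*$ such that

$$2\,\frac{\mathcal I_i(u')-\mathcal I_i(u'')}{u'-u''}<\mathsf m(u_i^*+s_i')+\frac\varepsilon3.\tag{27}$$

Choose $t$ with $\sum_{j\ne i}s_{j,t}>u'$. Then choose $\beta$ so small that both strict inequalities persist when $\delta_i$ is replaced by $\delta_i-\beta$.

By Lemma 9, $y\approx Y=ux+\sqrt u\,g$. If $Y$ replaced $y$ in Step 2, each candidate would be the exact posterior mean with Gaussian side information of strength $u'$. Its expected error is twice the derivative in $u'$ of the normalized mutual information. That information is concave in $u'$. By Lemma 8, the expected error is therefore asymptotically at most the left side of (27), computed for the reduced filter.

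Let $\mathcal E$ be the error of this ideal candidate, averaged over $g'$ only. By Markov's inequality, the ideal candidate has error at most $\mathcal E+\varepsilon/3$ with conditional probability at least $p=\varepsilon/(12B^2+\varepsilon)$.

Using $y$ in place of $Y$ shifts $g'$ by a vector $a_0$ with $\|a_0\|^2=o_P(N)$. By the Cauchy–Schwarz inequality, an actual candidate is equally good with conditional probability at least $p^2e^{-\|a_0\|^2}$. For any fixed $\beta'>0$, the list thus contains such a candidate with probability tending to one.

The reserved measurements are independent of the list given $x$. For each candidate $a$, the quantity $\|b'-A'a\|^2$ is $\sigma_i^2+\|x-a\|^2/N$ times a chi-square variable with $\lfloor\beta N\rfloor$ degrees of freedom. For small $\beta'$, a union bound shows that Step 3 loses at most $\varepsilon/3$ relative to the best candidate, with probability tending to one. All errors are at most $4B^2$, so taking expectations completes the proof. □

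## 4. Application to Signal Recovery Problem

We evaluate the criterion for two sparse signal models. In both, $N\to\infty$ first, with the sparsity $\rho$ fixed.

**Corollary 18.** *Fix $\lambda,d,\varepsilon>0$. Let $\pi$ be the Bernoulli law on $\{0,1\}$ with mean $\rho$, and let $\sigma_i^2=\rho/\lambda$ and $\delta_i=2d\rho\log(1/\rho)$. Put*

$$\Theta=d\Big(\log(1+\lambda)+(K-1)\frac\lambda{1+\lambda}\Big).$$

*The following hold for all sufficiently small $\rho$.*

(i) *If $\Theta<1$, there is $c>0$ such that every parallel method with at most $cN^2$ bits has error at least $(1-\varepsilon)\rho$, with probability tending to one.*

(ii) *If $\Theta>1$, Algorithm 2 attains expected error at most $\varepsilon\rho$ with $O(N\log N)$ bits.*

*Proof.* Write $l=\log(1/\rho)$, and let $p$ be the posterior probability of $X=1$ in the scalar channel. Then

$$\mathsf m(s)=\rho-\mathbb Ep^2,\qquad|\mathsf m'(s)|\le\mathbb Ep^2=\rho\,\mathbb E[p\mid X=1].$$

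Given $X=1$, the posterior log-odds are $\log\frac\rho{1-\rho}+\frac s2+\sqrt sZ$. Let $s\le2lz$ with $z<1$ fixed. Bounding $p$ by a small power of the odds shows that $\mathbb E[p\mid X=1]$ is at most a positive power of $\rho$. Thus, uniformly on this range,

$$\mathsf m(s)/\rho\to1,\qquad l|\mathsf m'(s)|/\rho\to0.\tag{28}$$

Also $\mathsf I$ is increasing and bounded by the entropy $(1+o(1))\rho l$. Hence $\mathsf I(2lz)/(\rho l)\to\min\{z,1\}$ uniformly in $z\ge0$. Moreover,

$$\psi_i(2lz)/(\rho l)=\bar\psi(z):=z/\lambda-d-d\log\big(z/(d\lambda)\big).$$

The minimum of $\bar\psi$ is zero. The minimum of $z+\bar\psi(z)$ is $d\log(1+\lambda)$, attained only at $z_0=d\lambda/(1+\lambda)$.

If $\Theta<1$, then $Kz_0<1$. By (28), $s_i^*/(2l)\to z_0$, $e^*/\rho\to1$, and $\kappa\to0$. The rescaled objective in (6) at $u_i^*$ converges uniformly to

$$\min\{(K-1)z_0+z,1\}+\bar\psi(z).$$

This limit has the unique minimizer $z_0$, with value $\Theta$. By (28), the objective is strictly convex on a fixed neighborhood of $z_0$ for small $\rho$. Its stationary point $s_i^*$ is therefore its unique minimizer, and Theorem 16 gives (i).

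In general, $\mathcal I_i(2lz)/(\rho l)\to\min\{z+d\log(1+\lambda),1\}$. If $\Theta>1$, this limit is constant near $(K-1)z_0$. Since $e^*\le\rho$, we have $u_i^*\ge2l(K-1)z_0$. By concavity, the left derivative of $\mathcal I_i$ at $u_i^*$ is $o(\rho)$. Theorem 17 gives (ii). □

Table 1 compares this threshold with the known ones for the same sparse limit [23]. With subquadratic communication, exactly one filter can contribute its full term $\log(1+\lambda)$. Each of the others contributes only $\lambda/(1+\lambda)$.

**Table 1: Thresholds for recovering a sparse binary signal.**

| Method | Critical value of $1/d$ | Critical $d$ for $K=2$, $\lambda=9$ |
|---|---|---|
| Pooled data | $K\log(1+\lambda)$ | 0.217 |
| Best parallel method with $o(N^2)$ bits | $\log(1+\lambda)+(K-1)\lambda/(1+\lambda)$ | 0.312 |
| One filter alone | $\log(1+\lambda)$ | 0.434 |
| AMP on all filters | $K\lambda/(1+\lambda)$ | 0.556 |

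The signals in [1] have nonzero entries uniform on $[-2,2]$. For this law we obtain the following.

**Corollary 19.** *Fix $a_1,\dots,a_K\in(0,1)$ and $\varepsilon>0$. Let each entry of $x$ be zero with probability $1-\rho$ and otherwise uniform on $[-2,2]$, and let $\delta_i=a_i\rho$. For all sufficiently small $\rho$ and all $\sigma_i>0$, there is $c>0$ such that every parallel method with at most $cN^2$ bits has error at least $(1-\varepsilon)\mathbb EX^2$, with probability tending to one.*

*Proof.* Let $p$ be the posterior probability of $X\ne0$. Let $\mathcal L$ be the likelihood ratio of $X\ne0$ against $X=0$. For $\rho\le1/2$,

$$|\mathsf m'(s)|\le16\,\mathbb Ep^2\le32\rho^2\,\mathbb E[\mathcal L^2\mid X=0]\le32\rho^2e^{4s}.$$

On bounded intervals, therefore, $\mathsf m=4\rho/3-O(\rho^2)$ and $\mathsf m'=O(\rho^2)$. It follows that $\bar s^*\le a:=\sum_ia_i$, that $e^*/\mathbb EX^2\to1$, and that $\kappa\to0$, uniformly in the $\sigma_i$.

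The derivative of the objective in (6) at $u_i^*$ has the sign of

$$\phi_i(s)=s\big(\sigma_i^2+\mathsf m(u_i^*+s)\big)-a_i\rho.$$

Revealing the support gives $\mathsf m\ge\rho\,\mathsf m_0$, where $\mathsf m_0$ is the minimum mean squared error for the uniform law. The posterior for that law is a truncated Gaussian, so $s\,\mathsf m_0(s)\to1$ as $s\to\infty$. Hence $\phi_i>0$ beyond some $S_0$ that depends only on the $a_i$.

On $[0,S_0]$, the function $\phi_i$ is strictly increasing for small $\rho$. Thus $s_i^*$ is its only zero, and Theorem 16 applies. □

If $\sum_ia_i>1$ and the noise is small, the pooled data determine this signal to any prescribed accuracy [24]. Two filters can therefore contain the signal, while every parallel method with subquadratic communication does essentially no better than the estimate zero. With $O(\log N)$-bit numbers, this covers every scheme of the type in [1] for $o(N/\log N)$ iterations, whatever its operators. The experiments in [1] have $\delta_i=1/2$ and $\rho\le0.075$, so they lie outside this regime.

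## 5. Conclusions

For Gaussian filters with positive noise and bounded i.i.d. signals, we have determined, outside two boundary cases, when a parallel method with subquadratic communication can improve on message passing. At a stable fixed point that is a strict coordinatewise minimizer of the potential (3), any fixed improvement needs $\Omega(N^2)$ bits. When coordinatewise minimality fails, $O(N\log N)$ bits suffice, with exponential local computation.

In the second case, we have not identified the best attainable error for a general prior. We conjecture that, generically, it is the error at the least coordinatewise minimizer of $\Phi$.
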